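# A batched decomposition warm-start for stochastic programming with a reduced tree of bounded size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small the reduced tree can be in a decomposition-based interior point warm-start for a two-stage stochastic linear program with $N$ scenarios. We propose a scheme that solves a random reduced problem, solves every scenario subproblem once, in $r$ batches, and takes one Newton step. With probability $1-\delta$ it reaches the narrow neighbourhood of the central path from a tree of $\lceil M(N/M)^{2^{-r}}\rceil$ scenarios. Here $M\le N$ depends on $\delta$, the width of the neighbourhood, two measures of scenario heterogeneity and, logarithmically, the first-stage dimension. At a fixed duality gap, $M$ is independent of $N$ if the subproblems are uniformly well conditioned, the probabilities are comparable and the technology matrix is fixed. Then $\log_2\log_2N$ batches allow a tree of bounded size, with no Wasserstein closeness assumption. We prove a matching lower bound, for constant $\delta$ and one first-stage variable, for schemes with preset batch sizes that learn about scenarios only by sampling or solving them.

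## 1 Introduction

An interior point method for a stochastic program can be started from information gathered on a smaller scenario tree [3, 5]. In the scheme of Colombo and Grothey [4], the reduced tree supplies a first-stage decision. Every recourse problem is solved at that decision, and one modification step repairs the concatenated solution.

Their main result [4, Theorems 4 and 7] says that this step reaches the neighbourhood $\mathcal N_2(\theta)$ of the central path if the two trees are close in Wasserstein distance. The radius stated in [4, Theorem 4] is $O(\theta^2\mu^4)$, where $\mu$ is the barrier parameter. At a fixed duality gap $\mu$ has order $1/N$, so the radius is $O(\theta^2N^{-4})$. Deleting one of $N$ equally likely, well separated scenarios already moves the distribution by order $1/N$. For such trees the condition permits no reduction when $N$ is large.

In this paper we remove the closeness hypothesis. We keep the budget of one reduced problem, one solve per scenario and one modification step. We process the scenarios in batches, update the first-stage decision between batches from a small quadratic model, and use a Newton step for the modification. Our results are as follows.

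* **Theorem 7**, the main result, allows all second-stage data to be random. Let $d$ be the first-stage dimension, and let $\kappa$ and $\sigma$ measure how much the curvatures and gradients of the recourse functions vary at the target point. If $M\le N$ is at least a constant times $\kappa\sigma^4/(\theta\delta)^2+\kappa\ln(8d/\delta)$, then $r$ batches and $\lceil M(N/M)^{2^{-r}}\rceil$ scenarios give success with probability $1-\delta$. Corollary 8 bounds $\kappa$ and $\sigma$ through the condition numbers used in [4].
* **Theorem 10** shows that the dependence on $N,r,\kappa,\sigma,\theta$ is optimal, for $d=1$, constant $\delta$ and small $\theta$, in the access model of Section 5. In that model the original design needs a constant fraction of all scenarios.
* **Theorem 2** treats the original design, with a necessary correction to its barrier weights. For equally likely scenarios, random right-hand sides and complete recourse, it gives the radius $\theta\mu/(4L)$, where $L$ is the diameter of the dual recourse polytope.

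Several ingredients come from earlier work. Barrier recourse functions were analysed by Zhao [16]. Weighted barriers and the gradual addition of scenarios are due to Mehrotra and Özevin [9, 10]. Growing samples are combined with interior point methods in [5, 6] and with Newton's method in [11]. Accumulating quadratic models built at different points is the idea behind incremental Newton-type methods [1] and renewable estimation [8]; see also [7] for single-pass estimation. The closest precedent for our batches is the online quantile regression estimator of Chen, Liu and Zhang [2], whose intervals also grow doubly exponentially. Lower bounds of a similar shape are known for batched bandits [13]. The single-pass results control the statistical error of an estimator. Our contribution is a finite-sample guarantee on the centrality of the whole primal–dual vector, together with its optimality.

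Section 2 fixes notation, and Section 3 describes the algorithms. Section 4 contains their analysis and Section 5 the lower bound. Section 6 concludes.

## 2 Stochastic Programming and Interior Point Methods

We consider the deterministic equivalent
$$
\min\ c^\top x+\sum_{i=1}^N\pi_ic_i^\top y_i\quad\text{s.t.}\quad W_0x=h_0,\quad T_ix+W_iy_i=h_i,\quad x,y_i\ge0, \tag{1}
$$
with $x\in\mathbb R^d$. As in [4], a block $y_i$ may stand for a whole subtree of a multi-stage problem. Throughout, $W_0$ (if present) and all $W_i$ have full row rank, and (1) and its dual are strictly feasible.

Norms are Euclidean unless marked, and $e$ is the vector of ones. The product $\circ$ and quotients of vectors are componentwise, and $Y=\operatorname{diag}(y)$, $Z=\operatorname{diag}(z)$.

### 2.1 Interior Point Methods

Fix $\mu>0$. The $\mu$-centre, whose components we mark with a star, is the solution with $x,s,y_i,z_i>0$ of
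$$W_0x=h_0,\qquad W_0^\top\lambda_0+\textstyle\sum_iT_i^\top\lambda_i+s=c, \tag{2a}$$
$$T_ix+W_iy_i=h_i,\qquad W_i^\top\lambda_i+z_i=\pi_ic_i, \tag{2b}$$
$$x\circ s=\mu e,\qquad y_i\circ z_i=\mu e. \tag{2c}$$
A positive pair $(y,z)$ is *$\eta$-central* if $\|y\circ z/\mu-e\|\le\eta$. A system of this kind is *solved to tolerance $\eta$* if its linear equations hold and each of its pairs is $\eta$-central.

Let $\theta\in(0,1)$. The neighbourhood $\mathcal N_2(\theta)$ consists of the strictly feasible points whose vector $w$ of all complementarity products satisfies $\|w-\mu'e\|\le\theta\mu'$, where $\mu'$ is the mean of $w$. A strictly feasible point with
$$\|w/\mu-e\|\le\theta/2 \tag{3}$$
lies in $\mathcal N_2(\theta)$, because $\mu'\ge\mu/2$ and $\|w-\mu'e\|\le\|w-\mu e\|$.

A warm-start is *successful* if one full modification step from it ends in $\mathcal N_2(\theta)$. We use two steps, both from Yıldırım and Wright [17].

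* The *weighted least squares* (WLS) step restores the primal and dual equations with the smallest relative changes, in norm, of $(x,y)$ and of $(s,z)$. It does not move a primal feasible $(x,y)$.
* The *Newton step* solves (2a), (2b) and the linearisation of (2c). We take $\mu e$ as the target for the scenario products and the current value as the target for $x\circ s$.

## 3 Decomposition scheme

*Subproblem $i$ at the anchor $a$* is the system (2b) with $x=a$, together with $y_i\circ z_i=\mu e$.

Take a set $\mathcal S$ of scenarios with multiplicities $m_i>0$ that sum to $N$. The *reduced problem* consists of (2b) for $i\in\mathcal S$, the corresponding equations (2c), and
$$W_0x=h_0,\qquad W_0^\top\lambda_0+\textstyle\sum_{i\in\mathcal S}m_iT_i^\top\lambda_i+s=c. \tag{4}$$
These are the optimality conditions of the barrier problem in which both the cost and the barrier of scenario $i$ are multiplied by $m_i$. They have a solution whenever the linear equations have a solution with $x,s,y_i,z_i>0$.

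In [4] the probabilities are aggregated, but the barriers keep weight one. With that convention, Theorem 4 of the report does not hold as stated, as the following example shows.

**Example.** Take $d=1$, $c=-1/2$ and $N\ge16$ identical, equally likely scenarios with $c_i=(1,1)$ and $y_{i1}-y_{i2}=x$. Reducing to one scenario gives Wasserstein distance zero. With barrier weight one, the reduced centre has $3\lambda^2-\lambda-1=0$ and $x=\mu/(\lambda-\frac12)<4\mu$.

The subproblems have $z_{i1}+z_{i2}=2/N$, so $y_{i2}>N\mu/2$ and $y_{i1}/y_{i2}<1+8/N\le3/2$. The WLS step keeps these primal values. Dual feasibility requires $\sum_i\lambda_i>1/2$, hence $z_{i2}>3z_{i1}$ for some $i$. Two products then differ by a factor greater than 2, so the result is not in $\mathcal N_2(1/3)$.

### 3.1 A single anchor

With the multiplicities included, the scheme of [4] reads as follows.

**Algorithm 1.**

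1. Solve the reduced problem, obtaining $(\hat x,\hat\lambda_0,\hat s)$.
2. Solve every subproblem at the anchor $\hat x$.
3. Concatenate the solutions and take the WLS step.

### 3.2 A batched scheme

Suppose subproblem $i$ has been solved at some anchor, with result $(\bar y_i,\bar\lambda_i,\bar z_i)$. For any $x$, define its *linear response* $(y_i(x),\lambda_i(x),z_i(x))$ by (2b) and
$$\bar z_i\circ y_i+\bar y_i\circ z_i=\mu e+\bar y_i\circ\bar z_i, \tag{5}$$
with no sign constraints. Elimination gives
$$T_i^\top\lambda_i(x)=T_i^\top\lambda_i(0)-G_ix,\qquad G_i=T_i^\top(W_i\bar Y_i\bar Z_i^{-1}W_i^\top)^{-1}T_i.$$

The *master problem* on a set $\mathcal S$ of $k$ solved scenarios is (4) with $m_i=N/k$ and $\lambda_i=\lambda_i(x)$, together with $x\circ s=\mu e$. It expresses optimality in the $d$-variable convex problem
$$
\min_{W_0x=h_0}\ c^\top x-\mu\sum_l\ln x_l+\frac Nk\sum_{i\in\mathcal S}\Big(\tfrac12x^\top G_ix-\lambda_i(0)^\top T_ix\Big). \tag{6}
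$$

Given integers $1\le M\le N$ and $r\ge1$, put
$$\beta=(N/M)^{2^{-r}},\qquad N_j=\min\{N,\lceil M8^j\beta^{2^j}\rceil\},\qquad K=N_0=\lceil M\beta\rceil.$$
Let $J\le r$ be the first index $j\ge1$ with $N_j=N$. For $0\le j<J$ we have $N_j\ge M8^j\beta^{2^j}$, and therefore
$$N_j\ge M8^j,\qquad N_{j+1}/N_j^2\le16\cdot8^{-j}/M. \tag{7}$$

**Algorithm 2.**

1. Order the scenarios uniformly at random, and let $\mathcal S_j$ be the first $N_j$ of them. Batch 1 is $\mathcal S_1$, and batch $j\ge2$ is $\mathcal S_j\setminus\mathcal S_{j-1}$.
2. Solve the reduced problem on $\mathcal S_0$ with $m_i=N/K$, to tolerance $K^{-1/2}$. Call its first-stage decision $x^0$.
3. For $j=1,\dots,J$:
   * solve the subproblems of batch $j$ at the anchor $x^{j-1}$, to tolerance $\sqrt\theta\,N^{-1/4}/20$;
   * solve the master problem on $\mathcal S_j$ to tolerance $\theta/20$, obtaining $(x^j,\lambda_0^j,s^j)$.
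4. Concatenate $(x^J,\lambda_0^J,s^J)$ with all $(\bar y_i,\bar\lambda_i,\bar z_i)$ and take the Newton step.

The last master problem involves every scenario with multiplicity one. Hence
$$\big(x^J,\lambda_0^J,s^J,\ (y_i(x^J),\lambda_i(x^J),z_i(x^J))_{i\le N}\big) \tag{8}$$
satisfies the nonsingular Newton system, so it is the point reached in step 4. The matrices factorised to form the $G_i$ are those that the Newton step needs anyway.

## 4 Theoretical analysis

We compare points with a centre in relative coordinates. The basic estimate is the following.

**Lemma 1.** *Let $u,v>-e$ satisfy $(e+u)\circ(e+v)=e+\xi$ with $\|\xi\|\le\eta$, and put $R=\|(u,v)\|$. Then:*

1. *$u^\top v\le\eta^2$;*
2. *$R^2/(2+2R)\le-u^\top v+2\eta^2$;*
3. *if $-u^\top v\le tR$ and $0\le t,\eta\le1/10$, then $R\le3(t+\eta)$.*

*Proof.* If $u_l$ and $v_l$ have the same sign, then $|u_l|,|v_l|\le|\xi_l|$. So the positive entries of $u\circ v$ sum to at most $\eta^2$. This proves part 1, and gives $\|u\circ v\|_1\le F:=-u^\top v+2\eta^2$. Since $u+v=\xi-u\circ v$,
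$$R^2=\|u+v\|^2-2u^\top v\le(\eta+F)^2+2F-4\eta^2\le2F(1+F).$$
Part 2 follows if $F\le R$, and it is trivial if $F>R$.

In the situation of part 3, part 2 gives $0.8R^2\le(2t+0.4\eta)R+4\eta^2$. Hence $R\le2.5t+0.5\eta+\sqrt5\,\eta$. □

### 4.1 Results for a single anchor

In this subsection $\pi_i=1/N$, $T_i=T$, $W_i=W$ and $c_i=q$. We assume complete recourse, so that $\mathcal D=\{p:W^\top p\le q\}$ has finite diameter $L$.

The reduced tree has probabilities $\tilde\pi_j>0$ and multiplicities $m_j=N\tilde\pi_j$. Let $\mathcal W_1$ and $\mathcal W_2$ be the Wasserstein distances of orders 1 and 2 between the two distributions of right-hand sides.

**Theorem 2.** *In this setting, run Algorithm 1 with tolerance $\eta\le\theta/(60\sqrt N)$. The warm-start is successful if*
$$\min\{\mathcal W_1,\ \mathcal W_2/\sqrt N\}\le\frac{\theta\mu}{4L}.$$

*Proof.* The reduced problem is solvable: use the starred primal values, and give each scenario the multiplier $\frac1N\sum_i\lambda_i^*$. The subproblems are solvable by complete recourse. Let $(y_i,\lambda_i,z_i)$ be the exact solution of subproblem $i$ at $\hat x$, and put $p_i=N\lambda_i\in\mathcal D$.

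Fix $i,j$, and set $\zeta=z_j/z_i-e$ and $t=\|\zeta\|$. We claim that
$$t\le L\|h_i-h_j\|/(N\mu). \tag{9}$$
Assume $t>0$. The point $p_i-(p_j-p_i)/t$ has slack $Nz_i\circ(e-\zeta/t)\ge0$, so it lies in $\mathcal D$. Its distance from $p_j$ is at most $L$, which gives $\|p_i-p_j\|\le Lt/(1+t)$. On the other hand,
$$\frac{\mu t^2}{1+t}\le\mu\sum_l\frac{\zeta_l^2}{1+\zeta_l}=(y_i-y_j)^\top(z_j-z_i)=\frac{(h_i-h_j)^\top(p_i-p_j)}N.$$
These two inequalities prove (9).

Let $\bar z_i$ be the computed subproblem slacks, and let $(\tilde\lambda_j,\tilde z_j)$ be the computed duals of the reduced problem. For two solutions of (2b) with the same $x$, the primal and dual differences are orthogonal. So Lemma 1(3), with its parameter $t$ set to zero, gives $\|\bar z_i/z_i-e\|\le3\eta$ and $\|\tilde z_j/z_j-e\|\le3\eta$. Consequently
$$\|\tilde z_j/\bar z_i-e\|\le\frac{(1+3\eta)\|\zeta\|+6\eta}{1-3\eta}\le1.2\,\frac{L\|h_i-h_j\|}{N\mu}+7\eta.$$

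Take a transport plan $\Gamma$ with row sums $1/N$ and column sums $\tilde\pi_j$. Put $(\lambda_i',z_i')=N\sum_j\Gamma_{ij}(\tilde\lambda_j,\tilde z_j)$. By (4), these values and $(\hat\lambda_0,\hat s)$ satisfy the dual equations of the full problem. Moreover,
$$\|z_i'/\bar z_i-e\|\le1.2a_i+7\eta,\qquad a_i=\frac L\mu\sum_j\Gamma_{ij}\|h_i-h_j\|.$$
A plan optimal for $\mathcal W_1$ gives $\|a\|\le\|a\|_1=L\mathcal W_1/\mu$. A plan optimal for $\mathcal W_2$ gives $\|a\|\le L\mathcal W_2/(\mu\sqrt N)$ by Cauchy–Schwarz. So we may assume $\|a\|\le\theta/4$.

The WLS step is no longer than this correction, so its relative length is at most $0.3\theta+7\theta/60<0.42\theta$. It therefore preserves positivity. It leaves the primal variables unchanged, and the new products satisfy
$$\|w/\mu-e\|\le\eta\sqrt{N+1}+0.42(1+\eta)\theta\le\theta/2.\qquad\square$$

### 4.2 Results for the batched scheme

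We return to the general problem (1). Define
$$H_i=T_i^\top(W_iY_i^{*2}W_i^\top)^{-1}T_i,\qquad H=\frac1N\sum_iH_i,\qquad g_i=\frac1\mu\Big(T_i^\top\lambda_i^*-\frac1N\sum_lT_l^\top\lambda_l^*\Big).$$
Thus $H_i$ is the Hessian, and $-g_i$ the centred gradient, at $x^*$ of the $i$-th barrier recourse function divided by $\mu$.

Since $\ker H=\bigcap_i\ker T_i$, every $g_i$ lies in the range of $H$. Write $\|p\|_H^2=p^\top Hp$ and $\|g\|_*^2=g^\top H^+g$, where $H^+$ is the pseudo-inverse. Let $\kappa,\sigma\ge1$ be any numbers such that
$$H_i\preceq\kappa H\quad\text{for all }i,\qquad\frac1N\sum_i\|g_i\|_*^2\le\sigma^2. \tag{10}$$
Such numbers exist for every instance, and they involve only the $\mu$-centre.

Fix $\delta\in(0,1)$ and $C_0=2\cdot10^{11}$. In Lemmas 4–6 we assume
$$N\ \ge\ M\ \ge\ C_0\frac{\kappa\sigma^4}{\theta^2\delta^2}+7\kappa\ln\frac{8d}\delta. \tag{11}$$

For any point we write
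$$\Delta=x-x^*,\qquad u_i=y_i/y_i^*-e,\qquad v_i=z_i/z_i^*-e,\qquad R_i=\|(u_i,v_i)\|.$$
Bars denote the same quantities for the stored subproblem solutions. Put $B_i=-Y_i^*W_i^\top(W_iY_i^{*2}W_i^\top)^{-1}T_i$, so that $B_i^\top B_i=H_i$. Let $g_{\mathcal S}$ and $H_{\mathcal S}$ denote averages over $\mathcal S$.

**Lemma 3.** *If (2b) holds for scenario $i$, then $\|u_i\|\ge\|B_i\Delta\|$ and $u_i^\top v_i=(B_i\Delta)^\top v_i$. Suppose (2b) holds on a set $\mathcal S$ of size $k$, (4) holds with $m_i=N/k$, and $(x,s)$ is $\eta$-central. Then*
$$-\frac1k\sum_{i\in\mathcal S}u_i^\top v_i\le\|g_{\mathcal S}\|_*\|\Delta\|_H+\frac{\eta^2}N. \tag{12}$$

*Proof.* From (2b),
$$W_iY_i^*u_i=-T_i\Delta,\qquad v_i=-Y_i^*W_i^\top(\lambda_i-\lambda_i^*)/\mu.$$
So $B_i\Delta$ is the orthogonal projection of $u_i$ onto the range of $Y_i^*W_i^\top$, and this range contains $v_i$. This proves the first two claims. The same equations give $u_i^\top v_i=\Delta^\top T_i^\top(\lambda_i-\lambda_i^*)/\mu$.

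Subtract the dual equation in (2a), at the centre, from that in (4), and multiply by $\Delta^\top/(N\mu)$. As $W_0\Delta=0$, we obtain
$$\frac{\Delta^\top(s-s^*)}{N\mu}+\frac1k\sum_{i\in\mathcal S}u_i^\top v_i+\Delta^\top g_{\mathcal S}=0.$$
By Lemma 1(1), the first term is at most $\eta^2/N$. □

Set $\gamma_j^2=2^{j+2}\sigma^2/(\delta N_j)$. By (7) and (11), for $j<J$,
$$\gamma_j^2\ge4/N_j,\qquad\kappa\gamma_j^2\le4/C_0. \tag{13}$$

**Lemma 4.** *With probability at least $1-\delta$, for all $0\le j\le J$,*
$$\tfrac12H\preceq H_{\mathcal S_j}\preceq2H,\qquad\|g_{\mathcal S_j}\|_*\le\gamma_j. \tag{14}$$

*Proof.* For $j=J$ we have $H_{\mathcal S_J}=H$ and $g_{\mathcal S_J}=0$. Let $j<J$.

Sampling without replacement gives $\mathbb E\|g_{\mathcal S_j}\|_*^2\le\sigma^2/N_j$. By Markov's inequality, the second condition fails with probability at most $2^{-j}\delta/4$.

For the first condition we use the matrix Chernoff bound [15, Theorem 2.2] in the following form. Consider finitely many positive semidefinite matrices of order at most $d$, with mean $I$ and norms at most $\kappa$. The mean of $k$ of them, drawn without replacement, has its spectrum in $[\frac12,2]$ except with probability at most $2d\exp(-k/(7\kappa))$.

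Apply this to $H^{-1/2}H_iH^{-1/2}$ on the range of $H$. By (7) and (11), the failure probability is at most $2d(\delta/(8d))^{8^j}\le2^{-j}\delta/4$. Summing over $j$ completes the proof. □

**Lemma 5.** *If (14) holds, the reduced problem of Algorithm 2 is solvable and $\|x^0-x^*\|_H\le8\gamma_0$.*

*Proof.* Choose $p$ with $H_{\mathcal S_0}p=-g_{\mathcal S_0}$. By (14), $\|p\|_H\le2\gamma_0$. For $i\in\mathcal S_0$ put
$$\lambda_i=\lambda_i^*+\mu(W_iY_i^{*2}W_i^\top)^{-1}T_ip.$$
These multipliers satisfy (4) with $(x^*,\lambda_0^*,s^*)$. Their slacks have $v_i=B_ip$, and $\|B_ip\|\le2\sqrt\kappa\gamma_0<1$. Together with the starred primal values they form a strictly feasible point, so the reduced problem is solvable.

For the computed solution put $D=\|x^0-x^*\|_H$. We have $R_i\ge\|B_i\Delta\|$ and $\|B_i\Delta\|\le\sqrt\kappa D$, and the function $t^2/(1+t)$ increases for $t\ge0$. So (14), Lemma 1(2) and (12) give
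$$\frac{D^2}{4(1+\sqrt\kappa D)}\le\frac1K\sum_{i\in\mathcal S_0}\frac{R_i^2}{2+2R_i}\le\gamma_0D+\frac3K.$$
We may assume $D>2\gamma_0$, in which case $3/K\le\gamma_0D/2$ by (13). Then $D\le6\gamma_0+6\sqrt\kappa\gamma_0D\le6\gamma_0+D/4$, so $D\le8\gamma_0$. □

The next lemma shows that the master problem inherits only the squares of the errors in the stored solutions.

**Lemma 6.** *Suppose (14) holds, $1\le j\le J$, and $\bar R_i\le1/3$ for all $i\in\mathcal S_j$. Put*
$$E=\frac{\theta^2}{400}+\frac14\sum_{i\in\mathcal S_j}\bar R_i^4.$$
*Then the master problem on $\mathcal S_j$ is solvable, and the linear responses at $x^j$ satisfy*
$$\frac1{N_j}\sum_{i\in\mathcal S_j}R_i^2\le4\|g_{\mathcal S_j}\|_*\|x^j-x^*\|_H+\frac{9E}{2N_j}. \tag{15}$$

*Proof.* The point $x^*$ is feasible in (6). Consider a ray from $x^*$ in a nonzero direction $p\ge0$ with $W_0p=0$. If $T_ip\ne0$ for some $i\in\mathcal S_j$, the objective grows quadratically along the ray.

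Otherwise (14) gives $Hp=0$, so $T_ip=0$ for every $i$. The non-logarithmic part of the objective then has slope $c^\top p=s^{*\top}p>0$. In both cases the objective tends to infinity. Being closed and convex, it attains its minimum.

In relative coordinates, each component of (5) reads $(1+\bar v)u+(1+\bar u)v=\bar u\bar v$. Squaring this equation and using $|\bar u|,|\bar v|\le1/3$ gives
$$-2uv=\frac{1+\bar v}{1+\bar u}\,u^2+\frac{1+\bar u}{1+\bar v}\,v^2-\frac{(\bar u\bar v)^2}{(1+\bar u)(1+\bar v)}\ \ge\ \frac{u^2+v^2}2-\frac94(\bar u\bar v)^2.$$
Since $\|\bar u_i\circ\bar v_i\|\le\bar R_i^2/2$, it follows that $R_i^2\le-4u_i^\top v_i+\frac98\bar R_i^4$. Average over $\mathcal S_j$ and apply (12) with $\eta=\theta/20$. □

**Theorem 7.** *Let $\theta,\delta\in(0,1)$ and $r\ge1$. Suppose $\kappa,\sigma\ge1$ satisfy (10) and the integer $M$ satisfies (11). Run Algorithm 2, whose reduced tree has*
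$$K=\big\lceil M(N/M)^{2^{-r}}\big\rceil$$
*scenarios. With probability at least $1-\delta$, all its steps are well defined and the full Newton step ends at a strictly feasible point satisfying (3). In particular, the warm-start is successful. If $r\ge\log_2\log_2N$, then $K\le2M$.*

*Proof.* Assume (14), and write $D_j=\|x^j-x^*\|_H$ and $\eta=\sqrt\theta N^{-1/4}/20$. We show by induction that $D_j^2\le65\gamma_j^2$ for $j<J$. Lemma 5 gives the case $j=0$. Let $1\le j\le J$, and assume the bound for all $l<j$.

Take a scenario $i$ in batch $l+1\le j$, and put $t_i=\|B_i(x^l-x^*)\|$. By (13), $t_i\le\sqrt\kappa D_l<1/20$. Its subproblem is strictly feasible, as witnessed by $y_i^*\circ(e+B_i(x^l-x^*))$ and $(\lambda_i^*,z_i^*)$. Lemma 3 gives $-\bar u_i^\top\bar v_i\le t_i\bar R_i$, so by Lemma 1(3)
$$\bar R_i\le3(t_i+\eta)<1/3,\qquad\bar R_i^4/4\le162(t_i^4+\eta^4).$$

Batch $l+1$ is contained in $\mathcal S_{l+1}$. Using (14), (7) and (11),
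$$\sum_{i\in\text{batch }l+1}t_i^4\le\kappa D_l^2\cdot2N_{l+1}D_l^2\le2\cdot65^2\,\kappa\gamma_l^4N_{l+1}\le2\cdot65^2\cdot256\cdot2^{-l}\,\frac{\theta^2}{C_0}.$$
Summing over $l$, the quantity $E$ of Lemma 6 satisfies
$$E\le\frac{\theta^2}{400}+\frac{162\cdot4\cdot65^2\cdot256}{C_0}\,\theta^2+162N\eta^4\le\frac{\theta^2}{400}+\frac{\theta^2}{200}+\frac{\theta^2}{400}=\frac{\theta^2}{100}.$$

Suppose $j<J$. By Lemma 3 and (14), the left side of (15) is at least $D_j^2/2$. Since $4\gamma_jD_j\le D_j^2/4+16\gamma_j^2$, we obtain from (15) and (13)
$$D_j^2\le64\gamma_j^2+18E/N_j\le65\gamma_j^2.$$
This completes the induction.

For $j=J$ we have $g_{\mathcal S_J}=0$, so (15) gives $R^2:=\sum_iR_i^2\le0.045\,\theta^2$. Thus all $y_i$ and $z_i$ in (8) are positive, and (8) is strictly feasible. Its scenario products have relative errors $u_i+v_i+u_i\circ v_i$, and its first-stage pair is $\theta/20$-central. Hence
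$$\|w/\mu-e\|\le\sqrt2R+R^2/2+\theta/20\le\theta/2.$$

Finally, $r\ge\log_2\log_2N$ implies $\beta\le2$. □

We now bound $\kappa$ and $\sigma$ under hypotheses of the kind made in [4], which we need only at $x^*$. The norm of a data triple $(W,b,q)$ is $\max\{\|W\|,\|b\|,\|q\|\}$. Its distance to ill-posedness is its distance to the triples that are primal or dual infeasible.

**Corollary 8.** *Suppose each triple $(W_i,h_i-T_ix^*,c_i)$ has at most $n_2$ variables, norm at most $\Lambda$, and distance to ill-posedness at least $\rho\in(0,\Lambda]$. Suppose also that $\nu_-\le\mu/\pi_i\le\nu_+$ and $T_i^\top T_i\preceq\frac{\kappa_T}N\sum_lT_l^\top T_l$ for all $i$, where $\nu_->0$ and $\kappa_T\ge1$. Put*
$$C=\Lambda/\rho,\qquad U=C^2+n_2\nu_+/\rho,\qquad\Omega=2C\Lambda U^2/\nu_-.$$
*Then (10) holds with $\kappa=\sigma^2=\kappa_T\Omega^2$. The lower bound on $M$ in Theorem 7 then depends on $N$ only through these constants.*

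*Proof.* We first recall the bounds of Renegar [14] and Nunez and Freund [12], in our norms. Let $(W,b,q)$ be one of the triples. Nonzero primal and dual feasible points $y$ and $p$ satisfy
$$\rho\|y\|\le\max\{\|b\|,q^\top y\},\qquad\rho\|p\|\le\max\{\|q\|,-b^\top p\}.$$
For the first bound, replace $W$ by $W-by^\top/\|y\|^2$ and shift $q$ along $y$ until $q^\top y<0$. This makes the dual infeasible. For the second, replace $W$ by $W-pq^\top/\|p\|^2$ and shift $b$ along $p$ until $b^\top p>0$. This makes the primal infeasible.

Applied to an optimal pair, these bounds show that the optimal value has modulus at most $\Lambda^2/\rho$. The pair $y=y_i^*$, $p=\lambda_i^*/\pi_i$ has duality gap at most $n_2\nu_+$. Hence $\|y\|,\|p\|\le U$.

The slack $q-W^\top p$ has norm at most $2\Lambda U$, so every entry of $y$ is at least $\nu_-/(2\Lambda U)$. The least singular value of $W$ is at least $\rho$, because a rank-deficient system is arbitrarily close to an infeasible one. Therefore
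$$(\Lambda U)^{-2}\,T_i^\top T_i\preceq H_i\preceq(2CU/\nu_-)^2\,T_i^\top T_i.$$
It follows that $T_i^\top T_i\preceq\kappa_T(\Lambda U)^2H$. This gives $H_i\preceq\kappa_T\Omega^2H$ and $\|T_i^\top\lambda_i^*/\mu\|_*\le\sqrt{\kappa_T}\,\Lambda U^2/\nu_-\le\sqrt{\kappa_T}\,\Omega$. Centring does not increase the mean square, and $\Omega\ge1$. □

For a fixed technology matrix, $\kappa_T=1$. Take equally likely scenarios with $n_2$ variables each, and $\mu=\nu/N$. Then $\nu_\pm=\nu$, and the duality gap at the centre lies between $n_2\nu$ and $(n_2+d)\nu$. At a fixed gap, therefore, a tree of bounded size serves for all $N$. Its size is polynomial in the constants of the corollary, and it does not involve the number of random parameters.

## 5 A lower bound

We consider schemes that know the first-stage data and $N,\mu,\theta,\kappa,\sigma$, and that may randomise. They learn about a scenario only by *opening* it, which reveals all its data.

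An *$r$-round scheme* has preset sizes $K=N_0\le N_1\le\dots\le N_r=N$ and works as follows.

1. It opens $K$ scenarios of its choice.
2. In round $j$ it selects further scenarios, bringing the total to $N_j$, and assigns an anchor to each. In round 1 it also assigns anchors to the initial $K$. It then opens the selected scenarios and solves the round's subproblems exactly at their anchors.
3. It chooses any first-stage components with $x,s>0$ and takes the Newton step.

Algorithm 2 with exact solves has this form.

A *single-anchor scheme* opens $K$ scenarios and then chooses one anchor. It solves all subproblems there, uses the anchor as $x$, and takes the WLS step.

Call a scheme *reliable* if it succeeds with probability at least $3/4$ on every instance that has $d=1$, equal probabilities and satisfies (10). Throughout this section $\kappa\ge2$, $\sigma\ge1$, $\theta\le1/30$ and $M_*=\kappa\sigma^4/\theta^2$.

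**Lemma 9.** *There are absolute constants $A,C_1\ge1$ with the following property. Let $k\le n\le N$ be integers with $A\kappa\sigma^2\le k\le N/A$.*

1. *Suppose a reliable $r$-round scheme always fixes the anchors of the first $n$ scenarios it opens while at most $k$ scenarios are open. Then $n\le C_1k^2/M_*$.*
2. *No single-anchor scheme with $K\le k$ is reliable.*

*Proof.* Scaling the costs, we may take $\mu=1$. The constant $A$ is taken large throughout. Put
$$\phi=\frac2\kappa,\qquad\tau=\frac{\sigma\sqrt\phi}2,\qquad b=\frac1{10\sqrt k},\qquad\alpha=\frac{\tau b}\phi=\frac\sigma{20\sqrt{\phi k}}.$$
Then $\alpha^2\le1/(800A)$.

*The instances.* The first stage is $x\ge0$ with cost 1. Scenario $i$ has a type $\omega_i\in\{0,1\}$, a sign $\epsilon_i=\pm1$, and two variables subject to
$$y_i-x=P(1-\omega_i),\qquad y_i'=1.$$
Their weighted costs are $\pi_ic_i=(\omega_i+\tau\epsilon_i,\,1)$, and $P$ is a large number. Call scenario $i$ *curved* if $\omega_i=1$.

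Under the laws $\mathbb P_\pm$, all types and signs are independent, with $\mathbb E\omega_i=\phi$ and $\mathbb E\epsilon_i=\pm b$. They remain so when the scenarios are numbered in order of opening.

Let $m$ be the number of curved scenarios and $\bar\epsilon$ the mean sign. Call an instance *typical* if $|m-\phi N|\le\phi N/4$ and $|\bar\epsilon\mp b|\le b/2$. By Chebyshev's inequality, with probability at least $7/8$ the instance is typical and at least $\phi n/2$ of the first $n$ scenarios are curved.

For a typical instance, $\chi=\tau N\bar\epsilon/(m+1)$ satisfies $\alpha/3\le\pm\chi\le2\alpha$. The instance is strictly feasible in the primal and the dual, and its centre solves
$$\frac{m+1}{x^*}+\frac{N-m}{x^*+P}=(m+1)(1+\chi).$$
So $x^*\to1/(1+\chi)$ as $P\to\infty$. For large $P$, simultaneously for the finitely many typical instances,
$$\alpha/4<\pm(1-x^*)<1/10. \tag{16}$$

We check (10). Here $H_i=1/y_i^{*2}\le1/x^{*2}$ and $H\ge m/(Nx^{*2})$, so $H_i/H\le N/m<\kappa$. Also $T_i^\top\lambda_i^*\to\omega_i\chi-\tau\epsilon_i$. Hence the upper limit of the mean of $\|g_i\|_*^2$ is at most
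$$2(1.1)^2\big(\tau^2N/m+\chi^2\big)\le2.42\,(\sigma^2/3+4\alpha^2)<\sigma^2.$$
Thus typical instances satisfy (10) when $P$ is large.

*Consequences of success.* Both modification steps leave the $N$ products $y_i'z_i'$ equal to 1. If the result lies in $\mathcal N_2(\theta)$, it follows that $\sqrt N|1-\mu'|\le\theta\mu'$. There are $2N+1$ products in all, so
$$\|w-e\|\le(1+\sqrt3)\,\theta\mu'\le3\theta. \tag{17}$$

Apply Lemma 1(3) to the whole primal–dual vector. We may take $t=0$, since primal and dual feasible differences are orthogonal. As $y_i=x$ in curved scenarios, the final $x$ satisfies $\sqrt m\,|x/x^*-1|\le9\theta$. Since $m\ge\frac34\phi Ak$, this gives $|x-x^*|\le\alpha/8$. By (16),
$$\pm(1-x)\ge\alpha/8. \tag{18}$$

Call an anchor $a$ *wrong* if $a\ge1$ under $\mathbb P_+$, or if $a<1$ under $\mathbb P_-$. A curved scenario solved at $a$ must have $a>0$, and it stores $(y_i,z_i)=(a,1/a)$. After the Newton step its product is $1-(x/a-1)^2$. If $a$ is wrong, (18) shows that this differs from 1 by at least $(\alpha/8)^2$.

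*Many anchors are wrong.* Let $\mathcal E$ be the event that at least half of the curved scenarios among the first $n$ have anchors $a\ge1$. If the scheme breaks down, set its remaining anchors to 1. The event $\mathcal E$ is determined by the scheme's random choices, the types, and $\epsilon_1,\dots,\epsilon_k$.

The Kullback–Leibler divergence between the two laws of these signs is $kb\ln\frac{1+b}{1-b}\le0.03$. Pinsker's inequality gives $\mathbb P_+(\mathcal E)+\mathbb P_-(\mathcal E^c)\ge7/8$. So under one of the laws, with probability at least $7/16$, at least half of these anchors are wrong.

Since $7/16>1/8+1/4$, a reliable scheme has a successful run on a typical instance with at least $\phi n/4$ wrong anchors in curved scenarios. For an $r$-round scheme, (17) then gives
$$\frac{\phi n}4\Big(\frac\alpha8\Big)^4\le9\theta^2.$$
As $\phi\alpha^4=\kappa\sigma^4/(320000\,k^2)$, this proves part 1.

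For a single-anchor scheme the final $x$ equals the anchor. A wrong anchor then contradicts (18), which proves part 2. □

**Theorem 10.** *There are absolute constants $C_2$ and $\theta_0>0$ such that the following holds for $\kappa\ge2$, $\sigma\ge1$, $\theta\le\theta_0$ and $N\ge M_*$. Every reliable $r$-round scheme has*
$$K\ge C_2^{-1}M_*(N/M_*)^{2^{-r}},$$
*and every reliable single-anchor scheme has $K\ge N/C_2$.*

*Proof.* Put $C_2=\max\{C_1,A^2\}$ and $k_0=\lceil A\kappa\sigma^2\rceil$. Choose $\theta_0\le1/30$ so small that $k_0\le N/A$ and $C_1k_0<M_*$. This is possible because $N\ge M_*\ge\kappa\sigma^2/\theta_0^2$.

Consider a reliable $r$-round scheme. If $K\le k_0$, then Lemma 9(1) with $n=k=k_0$ gives $M_*\le C_1k_0$, which is false. So $K>k_0$.

If $N_j\le N/A$, the lemma with $k=N_j$ and $n=N_{j+1}$ gives $N_{j+1}\le C_2N_j^2/M_*$. If $N_j>N/A$, the same bound follows from $N_{j+1}\le N\le A^2N_j^2/N$. Iterating, we obtain
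$$C_2N/M_*\le(C_2K/M_*)^{2^r},$$
which implies the first claim.

For a single-anchor scheme with $K\le N/A$, apply Lemma 9(2) with $k=\max\{K,k_0\}$. □

For $d=1$ and $\delta=1/4$, Theorem 7 allows $M=O(M_*)$. If this value exceeds $N$, the full tree itself has size $O(M_*)$. The two bounds therefore agree up to an absolute factor, for every $r$. In particular, with $\kappa,\sigma,\theta$ fixed, a tree of bounded size requires $\log_2\log_2N-O(1)$ rounds in this model.

## 6 Conclusions and future research

A decomposition-based warm-start does not need a reduced tree that is close to the full tree. With one solve per scenario and one Newton step, the required tree size is governed by the heterogeneity parameters $\kappa,\sigma$ and the number of batches. We have determined this trade-off up to constants in the model of Section 5.

The results have limits. The constant $C_0$ is far too large to guide an implementation, and we report no numerical experiments. The bound of Corollary 8 grows polynomially as the target duality gap shrinks. The lower bound does not cover schemes that read all scenario data before reducing the tree, or that choose batch sizes adaptively. It would be interesting to know how much is gained by solving a few poorly anchored scenarios a second time, and whether batching can be applied recursively inside a multi-stage tree.
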